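# The Price of a Deterministic Noise Set in Identification over Convex Model Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider identification of a linear system from $N$ outputs in white Gaussian noise of known variance, when the impulse response lies in a given convex model set. Set-membership methods replace the random noise by a set and guard against its worst element. We ask how much accuracy is lost when this set is the best one that contains the noise with a fixed probability of at least $3/4$.

For the $\ell_2$ error of the impulse response we determine the largest loss up to constants. Over all convex model sets, and all inputs whose convolution matrix has condition number at most $\kappa$, the largest ratio of the set-membership error to the stochastic minimax error is of order
$$\min\{\kappa^{1/2},N^{1/6}\}.$$
For well-conditioned inputs the two theories therefore agree up to a constant on every convex model set. For some colored inputs and model sets, every noise set loses a power of $N$. We also find the exact dependence on the confidence level. For the $\ell_1$ error the largest ratio over all inputs is of order $N^{1/6}$. For arbitrary seminorms we give bounds that do not match.

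## 1 Introduction

An identified model is useful for robust control only if it comes with a bound on its error. Stochastic identification treats the noise as random and gives a bound that holds with high probability. Set-membership identification assumes that the noise lies in a known set, keeps every model consistent with the data, and gives a hard bound. The hard bound is often much larger.

The usual explanation is that the noise set is badly chosen, since a norm ball contains many sequences that white noise would almost never produce. Beheshti's thesis [1, Sections 2.3 and 4.10.1], following Paganini [15], seeks to connect the two theories through a better set. A set is considered rich enough if white Gaussian noise belongs to it with high probability. The thesis proposes a set defined by correlation constraints, and argues that it gives convergent $H_2$ error bounds for independent identically distributed inputs.

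This leaves a basic question. Suppose that the noise set may be tailored to the input, the model set and the error norm. Does set-membership identification then recover the accuracy of stochastic identification?

We answer this question for convex model sets and the $\ell_2$ error. The answer depends on how far the input is from white. At a fixed confidence level, a suitable convex noise set loses at most a constant times $\min\{\kappa^{1/2},N^{1/6}\}$, where $\kappa$ is the condition number of the experiment. For each $N$ and $\kappa$ there are an input and a polytope on which every noise set, convex or not, loses this much.

The loss in our examples comes from a lack of symmetry. Well-excited directions of the system reveal where to look among the poorly excited ones, so a stochastic method needs to control the noise in only a few directions. A noise set is fixed before the data are seen, and it has to cover all the directions that might be needed.

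Section 2 reviews the two approaches. Section 3 states the problem and the results. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes. The more technical proofs are in the appendices.

## 2 Background: Stochastic and Set-membership Identification

### 2.1 Notations and Definitions

The Euclidean norm is $|\cdot|$ and its closed unit ball is $B$. The standard Gaussian measure is $\gamma$, and $\Phi$ is the normal distribution function. Mutual information is $I(\cdot\,;\cdot)$, logarithms are natural, and $\operatorname{rms}\xi=(E\xi^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use the following known facts. In them $G$ is standard normal in $R^n$.

- **(F1)** If $\gamma(W)\ge1/2$ and $t\ge0$, then $\gamma(W+tB)\ge\Phi(t)$. Also $\Pr(|G|>\sqrt n+t)\le e^{-t^2/2}$ [2].
- **(F2)** For any random vector $Y$, $E|E[G\mid Y]|^2\le2I(G;Y)$. See [22] and [11, Lemma 1].
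- **(F3)** If $\xi$ is bounded and independent of $G$, and $Y_t=\sqrt t\,\xi+G$, then $\frac{d}{dt}I(\xi;Y_t)=\frac12E|\xi-E[\xi\mid Y_t]|^2$ [8]. In particular $I(\xi;Y_t)\le tE|\xi|^2/2$.
- **(F4)** Let $k\le n$. All singular values of an $n\times k$ matrix with independent $N(0,1/n)$ entries are within $\sqrt{k/n}+t$ of one, except with probability at most $2e^{-nt^2/2}$ [5].
- **(F5)** For every $\delta>0$ there is $c_\delta>0$ such that each $R^N$ has a subspace of codimension at most $\delta N$ on which $\|x\|_1\ge c_\delta\sqrt N|x|$ [10].

### 2.2 Stochastic Methods

Donoho [7] showed that, for a single linear functional on any convex set, the Gaussian minimax error is within a constant of a worst-case recovery error. For direct observation of a vector in a bounded convex set, with Euclidean error, Neykov [14] described the minimax error through local entropy. DeVore, Nowak, Parhi, Petrova and Siegel [6] connected the minimax rates of Besov balls with their noiseless recovery rates.

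### 2.3 Deterministic Methods

Under a magnitude bound alone, the worst-case identification error does not vanish as the record grows [20]. Smaller noise sets, defined by correlation constraints, were introduced by Paganini [15], Venkatesh and Dahleh [21], and Beheshti [1].

The closest general theory is that of the polyhedral estimates of Juditsky and Nemirovski [9]. These are set-membership estimates whose noise set is an optimized intersection of slabs. They are defined for any compact convex model set. They are proved nearly minimax in several cases, notably when the model set and the dual unit ball of the error norm are spectratopes, which are symmetric.

### 2.4 Discussion

The worst-case diameter of the feasible set depends on the model set $K$ only through the difference set $K-K$. So does the risk bound of [9, Proposition 2.1]. The stochastic error depends on $K$ itself. The distinction matters because positivity, monotonicity and passivity constraints give convex sets that are not symmetric.

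The volumes of $K$ and $K-K$ are compared by the Rogers–Shephard inequality [16]. Rudelson [17] compared their $m$-dimensional sections in $R^n$, with a factor $C\min\{n/m,\sqrt m\}$ per dimension. Our upper bounds are statistical counterparts of these results, and the exponent $1/3$ in Theorem 3.3 comes from the same balance as his. Lack of symmetry is studied in [12] for a different problem, the choice of noiseless measurements. We know of no earlier determination of the ratio considered here.

## 3 The Price of a Noise Set

### 3.1 Problem Statement

The input and output of a causal linear time-invariant system satisfy
$$y_n=\sum_{i=1}^nh_iu_{n-i+1}+w_n,\qquad 1\le n\le N.$$
We write $y=Uh+w$, where $U$ is the $N\times N$ lower triangular Toeplitz matrix of the input. The input is fixed and known, and the noise variance is normalized to one.

The upper bounds hold for the more general model
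$$y=Ah+w,\qquad h\in K.$$
Here $K$ is a nonempty convex subset of a real vector space, $A$ is a linear map into $R^N$, and error is measured by a seminorm $\|\cdot\|$. This allows infinite impulse responses and unbounded model sets. An estimator is a map $\hat h$ for which $y\mapsto\|\hat h(y)-h\|$ is Borel for every $h$.

**Definition 3.1** Let $0<\alpha\le1/4$. The *stochastic error* is
$$S_\alpha(K)=\inf\Big\{r:\ \text{some }\hat h\text{ has }\sup_{h\in K}\Pr_{w\sim\gamma}\big(\|\hat h(Ah+w)-h\|>r\big)\le\alpha\Big\}.$$
The *set-membership error* is
$$D_\alpha(K)=\inf_{W:\ \gamma(W)\ge1-\alpha}\ \inf_{\hat h}\ \sup_{h\in K,\ w\in W}\|\hat h(Ah+w)-h\|,$$
where $W$ ranges over all Borel sets.

Clearly $S_\alpha\le D_\alpha$. We call $D_\alpha/S_\alpha$ the *price* of a deterministic noise set.

Put $K_s=(K-K)/2$. For each $x\in K_s$, choose a *midpoint* $b(x)\in K$ such that
$$b(x)\pm x\in K,\qquad b(-x)=b(x).$$

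The experiment has *condition number at most $\kappa$*, where $\kappa\ge1$, if for some $a_0>0$
$$a_0\|x\|\le|Ax|\le\kappa a_0\|x\|\qquad\text{for all }x\in K_s.\tag{3.1}$$
The value $\kappa=\infty$ means that nothing is assumed. For the $\ell_2$ error, (3.1) holds with the usual condition number of $U$.

The seminorm has *cotype 2 with constant $T\ge1$* if, for all finite families $(x_i)$ and independent random signs $\epsilon_i$,
$$\sum_i\|x_i\|^2\le T^2E\Big\|\sum_i\epsilon_ix_i\Big\|^2.\tag{3.2}$$
Every Hilbert seminorm has $T=1$. The $\ell_1$ norm has $T\le\sqrt3$ by Khintchine's inequality.

Finally let $z=\Phi^{-1}(1-\alpha)$, so that $z^2$ is of order $\log(1/\alpha)$, and define
$$\Pi(N,\kappa,\alpha)=1+\min\big\{\kappa^{1/2},\ N^{1/6},\ (N/z^2)^{1/4}\big\}.$$

### 3.2 Bounds on the Price

**Theorem 3.1** Let $K$ be convex, and assume (3.1) and (3.2). For every $r>S_\alpha(K)$ there is an open, convex, symmetric set $W$ with $\gamma(W)\ge1-\alpha$ such that every feasible set $\{h\in K:y-Ah\in W\}$ has diameter at most $CT\,\Pi(N,\kappa,\alpha)\,r$. Consequently
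$$D_\alpha(K)\le CT\,\Pi(N,\kappa,\alpha)\,S_\alpha(K).$$
The same upper bound holds for $S_\alpha(K_s)$.

**Theorem 3.2** Let $N\ge1$, $1\le\kappa\le\infty$ and $0<\alpha\le1/4$.

(a) There are an input for which $U$ has condition number at most $\kappa$, and a polytope $K\subset R^N$, such that for the $\ell_2$ error
$$D_\alpha(K)\ge c\,\Pi(N,\kappa,\alpha)\,S_\alpha(K)>0.$$
The same lower bound holds for $S_\alpha(K_s)$.

(b) There are an input and a polytope such that, for the $\ell_1$ error, $D_\alpha(K)\ge c\,\Pi(N,\infty,\alpha)\,S_\alpha(K)>0$.

**Theorem 3.3** For every convex $K$, every $A$ and every seminorm,
$$D_\alpha(K)\le C(1+N/z^2)^{1/3}S_\alpha(K).$$
For each $N$ and $\alpha$, some polytope and seminorm in $R^N$, with $A$ the identity, have price at least $cN^{1/4}/\sqrt{\log(N/\alpha)}$.

The first two theorems have the following consequences.

- The error in the noiseless output, $|A(\hat h-h)|$, has $\kappa=T=1$. Its price is bounded by an absolute constant for every input and every convex model set.
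- For the polytopes of Theorem 3.2, the risk bound of [9] exceeds the minimax error by at least $c\Pi$, whatever admissible slabs are chosen.
- At a fixed confidence level, replacing a convex set by $K_s$ increases the minimax $\ell_2$ error by at most a constant times $\min\{\kappa^{1/2},N^{1/6}\}$, and this is sharp.

### 3.3 Example

The following example shows the mechanism and is not used in the proofs. A reciprocal resistive network with $d+1$ ports has conductance matrix
$$H=\begin{bmatrix}a&x^T\\x&\Sigma\end{bmatrix}\succeq0,\qquad\operatorname{tr}H\le1.$$
Suppose that $a$ and $\Sigma$ are measured exactly, while $x$ is measured as $x+w/(4\sqrt d)$. Take $\alpha=1/4$ and $d$ large.

Passivity gives $xx^T\preceq\Sigma$. Hence $x$ is within $k^{-1/2}$ of the span of the $k$ leading eigenvectors of $\Sigma$. Projecting the measurement on this span, with $k=\lceil\sqrt d\rceil$, gives a stochastic error of at most $Cd^{-1/4}$.

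Now let $\gamma(W)\ge3/4$. The set $W\cap(-W)$ has measure at least $1/2$, so it contains a point $w$ with $\sqrt d/2\le|w|\le2\sqrt d$. The two networks with $x=\pm w/(4\sqrt d)$, $a=1/2$ and $\Sigma=2xx^T$ can produce the same data. The set-membership error in $x$ therefore stays at least $1/8$.

## 4 Construction of the Noise Set

Throughout this section, fix a finite $r>S_\alpha(K)$. If $\kappa<\infty$, rescale the seminorm so that $a_0=1$. Put
$$J=\min\{N,\ 81\kappa^2r^2\}.$$

### 4.1 Consequences of a Small Stochastic Error

**Lemma 1** For every $x\in K_s$, $\|x\|\le r\max\{1,|Ax|/z\}$.

**Lemma 2** Let $H$ take finitely many values in $K$. Let $Y=AH+\sigma G$, where $\sigma\ge1$ and $G$ is standard normal and independent of $H$. Then
$$\operatorname{rms}\|H-E[H\mid Y]\|\le9\sigma r.$$
If $Y$ is measurable with respect to a $\sigma$-field $\mathcal F$, then $\operatorname{rms}\|H-E[H\mid\mathcal F]\|\le18\sigma r$.

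**Lemma 3** Assume (3.2). For each integer $g\ge1$ there is an orthogonal projection $P$ on $R^N$, of rank less than $g$, such that for all $x\in K_s$
$$\|x\|\le108\,T\sqrt g\,r\,\max\Big\{1,\frac{|Ax|}g,\frac{|PAx|}{\sqrt g}\Big\}.$$

**Proof** In Appendix A. $\diamondsuit$

### 4.2 The Obstruction to a Noise Set

If no good noise set exists, then the output of a large random element of $K_s$ is nearly a conditional mean of white noise.

**Lemma 4** For every $\rho>0$, at least one of the following holds.

(i) There is an open, convex, symmetric $W$ with $\gamma(W)\ge1-\alpha$ such that $\|x\|\le\rho$ whenever $x\in K_s$ and $Ax\in W$.

(ii) There is a random pair $(X,Z)$, with the same law as $(-X,-Z)$, such that $X$ takes finitely many values in $K_s$, $Z$ is standard normal, and
$$|E[Z\mid X]-AX|\le z,\qquad E\|X\|\ge\rho/4.$$

**Proof** In Appendix B. $\diamondsuit$

### 4.3 Hiding the Midpoints

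We must bound $E\|X\|$ in (ii) using only priors on $K$. The natural prior is $b(X)+X$, but its midpoint may reveal $X$ completely. The next lemma limits the information carried by midpoints, however far apart they are.

**Lemma 5** Let $K_0$ be the convex hull of finitely many points of $K$. There is a finitely valued random element $H_0$ of $K_0$ with the following property. If $H_1$ is finitely valued in $K_0$, $G$ is standard normal, and $H_0,H_1,G$ are independent, then
$$I\big(H_1;\ \tfrac12A(H_0+H_1)+G\big)\le J.$$

**Proof** For finitely valued $H$ in $K_0$, let $I_t(H)=I(H;\sqrt tAH+G)$. Let $\mathcal C(t)=\sup_HI_t(H)$, which is finite because $AK_0$ is bounded.

For $t\le1$, the least mean square error in estimating $AH$ from $\sqrt tAH+G$ is at most $N/t$. By Lemma 2 and (3.1) it is also at most $81\kappa^2r^2/t$. Integrating (F3) over $[1/4,1]$ gives
$$\mathcal C(1)-\mathcal C(1/4)\le J\log2.$$

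Choose $H_0$ with $I_{1/4}(H_0)\ge\mathcal C(1/4)-J(1-\log2)$. Let $Y=\frac12A(H_0+H_1)+G$. Since $(H_0+H_1)/2\in K_0$, the chain rule gives
$$I(H_1;Y)=I(H_0,H_1;Y)-I(H_0;Y\mid H_1)\le\mathcal C(1)-I_{1/4}(H_0)\le J.\qquad\diamondsuit$$

We now divide this information among $g$ independent copies of $X$.

**Lemma 6** Let $(X,Z)$ be as in Lemma 4(ii), and let $g\ge1$ be an integer. On an extension of the probability space there is a random vector $Y$ such that $M=E[X\mid Y]\in K_s$ and $\bar Z=E[Z\mid Y]$ satisfy
$$|AM-\bar Z|\le z,\qquad\operatorname{rms}|AM|\le13\sqrt{J/g}+2z,\tag{4.1}$$
$$\operatorname{rms}\|X-M\|\le88\,g\,r.\tag{4.2}$$
Under (3.2), also
$$\operatorname{rms}\|X-M\|\le88\,T\sqrt g\,r.\tag{4.3}$$

**Proof** Let $(X_i,Z_i)$, $1\le i\le g$, be independent copies, with $(X_1,Z_1)=(X,Z)$. Take an independent $H_0$ from Lemma 5 for the convex hull of the values of $b(X)$. Define
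$$\beta=\frac12H_0+\frac1{2g}\sum_ib(X_i),\qquad V=\frac1{2g}\sum_iX_i.$$
Both $\beta$ and $\beta+V$ lie in $K$. With fresh independent standard normal vectors $G_0,\dots,G_g$, let
$$Y_0=A\beta+G_0,\qquad Y_i=\frac{AX_i}{2\sqrt g}+G_i,\qquad Y=(Y_0,\dots,Y_g).$$

*Step 1: estimation error.* The vector $Y_0+g^{-1/2}\sum_{i\ge1}Y_i$ equals $A(\beta+V)$ plus independent white noise of variance 2. Applying Lemma 2 to $\beta$ and to $\beta+V$ gives
$$\operatorname{rms}\|V-E[V\mid Y]\|\le18(1+\sqrt2)r\le44r.$$
With $\Delta_i=X_i-E[X_i\mid Y]$, this says $\operatorname{rms}\|\sum_i\Delta_i\|\le88gr$.

Changing the sign of one triple $(X_i,Z_i,G_i)$ preserves the joint law. Since $b$ is even, it changes the sign of $Y_i$ and leaves the other observations fixed. Therefore $(\epsilon_i\Delta_i)_i$ has the same law as $(\Delta_i)_i$ for every choice of signs. The $\Delta_i$ are also identically distributed.

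Now (4.2) follows because $\Delta_1$ is the average of the two sums $\Delta_1\pm\sum_{i>1}\Delta_i$. Under (3.2) we get $gE\|\Delta_1\|^2\le T^2(88gr)^2$, which is (4.3).

*Step 2: information.* Given $X_1,\dots,X_g$, the observations $Y_0,\dots,Y_g$ are independent. Lemma 5 and (F3) give
$$I(X_1,\dots,X_g;Y)\le I(X_1,\dots,X_g;Y_0)+\sum_{i\ge1}I(X_i;Y_i)\le J+\tfrac18E|AX|^2.$$
The $X_i$ are independent, so the left side is at least $\sum_iI(X_i;Y)=gI(X;Y)$.

The vectors $Z$ and $Y$ are conditionally independent given $X$. Hence $\bar Z=E[E[Z\mid X]\mid Y]$, which gives $|AM-\bar Z|\le z$. Also $I(Z;Y)\le I(X;Y)$. By (F2),
$$\operatorname{rms}|AM|\le z+g^{-1/2}\big(\sqrt{2J}+\tfrac12\operatorname{rms}|AX|\big).\tag{4.4}$$

*Step 3: output energy.* We claim that
$$\operatorname{rms}|AX|\le23\sqrt J+2z.\tag{4.5}$$
If $J=N$, Jensen's inequality gives $\operatorname{rms}|AX|\le\sqrt N+z$. Otherwise $\sqrt J=9\kappa r$. In that case use (3.1), (4.2) and (4.4) with $g=1$:
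$$\operatorname{rms}|AX|\le88\kappa r+z+\sqrt{2J}+\tfrac12\operatorname{rms}|AX|.$$
This gives (4.5). Substituting (4.5) into (4.4) proves (4.1). $\diamondsuit$

### 4.4 Proof of the Upper Bounds

**Proof of Theorem 3.1** Let $(X,Z)$ be as in Lemma 4(ii). For every $g$, (4.3) gives
$$E\|X\|\le88T\sqrt g\,r+E\|M\|.$$
We make three choices of $g$.

1. Suppose $\kappa<\infty$, and take $g=\lceil\kappa\rceil$. Then $\sqrt{J/g}\le9\sqrt\kappa\,r$. Lemma 1 and (3.1) give $\|M\|\le r+\min\{1,r/z\}|AM|$. By (4.1), $E\|M\|\le3r+117\sqrt\kappa\,r$. Hence $E\|X\|\le CT\sqrt\kappa\,r$.

2. Take $g=\lceil\sqrt N/z\rceil$. Lemma 1 and (4.1) give
$$E\|M\|\le r\big(3+13\sqrt{N/g}\,/z\big).\tag{4.6}$$
Hence $E\|X\|\le CT\big(1+(N/z^2)^{1/4}\big)r$. When $z\ge N^{1/6}$, this is at most $CTN^{1/6}r$.

3. Suppose $z<N^{1/6}$, and take $g=\lceil N^{1/3}\rceil$. Then $\operatorname{rms}|AM|\le15g$. For the projection $P$ of Lemma 3,
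$$\operatorname{rms}|PAM|\le z+\operatorname{rms}|P\bar Z|\le z+\operatorname{rms}|PZ|\le2\sqrt g.$$
Lemma 3 gives $E\|M\|\le CT\sqrt g\,r$. Hence $E\|X\|\le CTN^{1/6}r$.

Together these show that $E\|X\|\le C_1T\Pi r$ for an absolute constant $C_1$. Alternative (ii) is therefore impossible for $\rho=5C_1T\Pi r$, and (i) provides a set $W$.

If $h$ and $h'$ are feasible for the same $y$, then $x=(h-h')/2$ lies in $K_s$. Also $Ax\in W$, because $W$ is convex and symmetric. So $\|h-h'\|\le2\rho$.

To select a feasible model measurably, take a countable subcover of the open cover $\{Ah+W:h\in K\}$ of $AK+W$, and use the first member that contains $y$. Thus $D_\alpha(K)\le2\rho$. Since $(K_s)_s=K_s$, the same $W$ gives $S_\alpha(K_s)\le D_\alpha(K_s)\le2\rho$. Finally let $r$ decrease to $S_\alpha(K)$. $\diamondsuit$

**Proof of the upper bound in Theorem 3.3** Inequality (4.6) holds for every $g$ and does not use (3.2). Combine it with (4.2) for $g=\lceil(N/z^2)^{1/3}\rceil$. This gives $E\|X\|\le Cgr$, and the rest of the argument is unchanged. $\diamondsuit$

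## 5 Model Sets with the Largest Price

### 5.1 A Family of Directions

We need a family of directions with two opposing features. A mixture of them should reveal its largest components. Yet the family should be so large that no noise set is narrow in all its directions.

**Lemma 7** There is an absolute constant $C_0\ge1$ with the following property. For $\tau\ge1$ and integers $k\ge2$ and $n\ge C_0k\tau^2$, there is a matrix $\Psi$ with $L=\lceil e^{30\tau^2}\rceil$ unit columns $e_v\in R^n$ such that:

(a) For every $\mu\in R^L$,
$$|\Psi\mu|\le2|\mu|+\frac{2\|\mu\|_1}{\sqrt k},\qquad|\mu|\le2|\Psi\mu|+\frac{5\|\mu\|_1}{\sqrt k}.$$

(b) For $v\ne v'$, $|\langle e_v,e_{v'}\rangle|\le k^{-1/2}$.

(c) Every Borel set in $R^n$ of Gaussian measure at least $3/4$ contains points $w,w'$ with $w-w'=2te_v$, for some $v$ and some $t$ with $\tau\le|t|\le2\tau$.

**Proof** In Appendix C. $\diamondsuit$

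Put $\zeta=\sqrt{2\log(2/\alpha)}$, so that $\zeta\le Cz$, and let $m=\sqrt k(\sqrt n+\zeta)$. The set of noiseless outputs will be
$$\mathcal P=\operatorname{conv}\{(me_v,\ \pm2\tau e_v):1\le v\le L\}\subset R^n\times R^n.$$
Its points have the form
$$(a,x)=(m\Psi\lambda,\ 2\tau\Psi\mu),\qquad\sum_v\lambda_v=1,\quad|\mu_v|\le\lambda_v.\tag{5.1}$$
The first block thus carries information about the support of the second.

### 5.2 A Lower Bound for a Given Input

**Theorem 5.1** Let $U$ have singular values $s_1\ge\dots\ge s_N>0$. For an integer $1\le n\le N/4$, put
$$q=\frac{s_n}{s_{N-3n+1}},\qquad\theta=\min\{q^{1/2},\ n^{1/6},\ (n/z^2)^{1/4}\}.$$
There is a polytope $K$ with $S_\alpha(K)>0$ such that, for the $\ell_2$ error, both $D_\alpha(K)$ and $S_\alpha(K_s)$ are at least $c(1+\theta)S_\alpha(K)$.

**Proof** By Lemma 1, $S_\alpha(K)>0$ for every polytope with more than one point. If $\theta^2<2C_0$, any segment proves the claim. Otherwise set
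$$k=\lfloor\theta^2/C_0\rfloor,\qquad\tau=\sqrt{n/(C_0k)}.$$
Then $k\ge2$ and $\tau\ge1$, so Lemma 7 applies. Moreover
$$k\le q,\qquad k^3\le n,\qquad kz\le\sqrt n.\tag{5.2}$$

*The model set.* Let $F_1$ be the span of the first $n$ right singular vectors of $U$. Let $F$ be any $2n$-dimensional subspace of the span of the last $3n$. Let $s$ be a median of the singular values of $U$ restricted to $F$.

Pair the singular vectors of this restriction so that each pair has one singular value at least $s$ and one at most $s$. Each pair spans a plane containing a unit vector of gain $s$. These planes are mutually orthogonal, and so are their images. We obtain an $n$-dimensional subspace $F_2\subset F$ on which $|Uh|=s|h|$. Note that $s_n\ge qs$.

The spaces $UF_1$ and $UF_2$ are orthogonal. Identify each isometrically with $R^n$. For $h\in F_1\oplus F_2$ with $Uh=(a,x)$,
$$s|h|\le\frac{|a|}q+|x|,\qquad\text{and }\ s|h|=|x|\ \text{ if }a=0.\tag{5.3}$$
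Let $K=U^{-1}\mathcal P$.

*Set-membership error.* Let $\gamma(W)\ge3/4$. By Fubini's theorem, some slice of $W$ parallel to $UF_2$ has $n$-dimensional Gaussian measure at least $3/4$. Lemma 7(c) gives $w,w'\in W$ with $w-w'=(0,2te_v)$. The systems $h_\pm=U^{-1}(me_v,\pm te_v)$ lie in $K$ and satisfy
$$Uh_-+w=Uh_++w'.$$
No estimator can separate them, so
$$D_\alpha(K)\ge\tfrac12|h_+-h_-|\ge\tau/s.\tag{5.4}$$

*Stochastic error.* Let the true output be (5.1). Write the two observed blocks as $y^{(1)}=a+w^{(1)}$ and $y^{(2)}=x+w^{(2)}$. The estimator has three steps.

1. Find the probability vector $\hat\lambda$ that minimizes $|y^{(1)}-m\Psi\hat\lambda|$, taking the one of least norm if there are several.
2. Let $\Lambda$ index the $k$ largest entries of $\hat\lambda$, and let $P_\Lambda$ be the projection on the span of $\{e_v:v\in\Lambda\}$.
3. Return $\hat h=U^{-1}(y^{(1)},P_\Lambda y^{(2)})$.

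The set $\Lambda$ is independent of $w^{(2)}$. By (F1), with probability at least $1-\alpha$,
$$|w^{(1)}|\le\sqrt n+\zeta,\qquad|P_\Lambda w^{(2)}|\le\sqrt k+\zeta.$$
On this event $|\Psi(\hat\lambda-\lambda)|\le2/\sqrt k$. Lemma 7(a) then gives $|\hat\lambda-\lambda|\le14/\sqrt k$.

Outside $\Lambda$ the entries of $\hat\lambda$ are at most $1/k$, so $|\hat\lambda_{\Lambda^c}|\le1/\sqrt k$. Hence
$$|\mu_{\Lambda^c}|\le|\lambda_{\Lambda^c}|\le15/\sqrt k.$$
Using Lemma 7(a) again, $|x-P_\Lambda x|\le2\tau|\Psi\mu_{\Lambda^c}|\le64\tau/\sqrt k$. By (5.3) and (5.2),
$$sS_\alpha(K)\le\frac{\sqrt n+\zeta}q+\frac{64\tau}{\sqrt k}+\sqrt k+\zeta\le C\frac{\sqrt n}k\le C\frac\tau{\sqrt k}.\tag{5.5}$$
Comparing (5.4) with (5.5) gives a price of at least $c\sqrt k\ge c(1+\theta)$.

*The difference set.* The set $K_s$ contains the $L$ systems $U^{-1}(0,2\tau e_v)$. By Lemma 7(b) they are more than $\tau/s$ apart. If $v$ is uniform, the data carry information at most $2\tau^2$ about it, by (F3). Fano's inequality shows that every guess of $v$ is wrong with probability at least
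$$1-\frac{2\tau^2+\log2}{30\tau^2}>\frac14.$$
So $S_\alpha(K_s)\ge\tau/(2s)$, and (5.5) completes the proof. $\diamondsuit$

The step response experiment already has a polynomial price. Its singular values are $s_j=1/\big(2\sin\frac{(2j-1)\pi}{4N+2}\big)$. For large $N$, the choice $n=\lfloor N^{3/4}\rfloor$ gives $q\ge cN^{1/4}$. At $\alpha=1/4$, some polytope therefore has price at least $cN^{1/8}$.

### 5.3 Input Design

**Proof of Theorem 3.2** Replacing $\kappa$ by $\min\{\kappa,N\}$ does not change $\Pi$, so assume $\kappa\le N$. We may also assume that $N$ exceeds an absolute constant, since otherwise an impulse input and a segment suffice.

Define a real input by
$$u(\xi)=\sum_{j\ge0}u_{j+1}\xi^j=\kappa^{\,1/2+(2/\pi)\arctan\xi},\qquad|\xi|<1.$$
In the unit disc $|\operatorname{Re}\arctan\xi|<\pi/4$, so $1\le|u(\xi)|\le\kappa$. The matrices $U$ and $U^{-1}$ are compressions of multiplication by $u$ and $1/u$. Hence all singular values of $U$ lie in $[1,\kappa]$. The identity $u(\xi)u(-\xi)=\kappa$ shows that $\kappa U^{-1}$ is conjugate to $U$ by a diagonal matrix of signs. Therefore
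$$s_js_{N+1-j}=\kappa.\tag{5.6}$$

On the right half of the unit circle, $\operatorname{Re}\arctan\xi=\pi/4$. In the sector $|\arg\xi|\le\pi/4$, the derivative of $\arctan$ has modulus at most one. With $\varrho=1-N^{-1/2}$ it follows that
$$|u(\varrho e^{i\omega})|\ge\kappa^{1-N^{-1/2}}\qquad\text{for }|\omega|\le\pi/4.$$
For large $N$, Parseval's identity gives $\sum_ju_{j+1}^2\varrho^{2j}\ge\kappa^2/5$. The terms with $j\ge N/2$ contribute at most $e^{-\sqrt N}\kappa^2$. Thus $\sum_{j<N/2}u_{j+1}^2\ge\kappa^2/6$.

Each of these coefficients appears at least $N/2$ times in $U$, so $\sum_js_j^2\ge N\kappa^2/12$. Since $s_j\le\kappa$, at least $N/24$ singular values are at least $\kappa/5$. By (5.6), at least $N/24$ are at most 5. Theorem 5.1 with $n=\lfloor N/72\rfloor$ has $q\ge\kappa/25$ and proves (a).

For (b), use $\kappa=N$. Take the subspace of (F5) with $\delta=1/144$, whose codimension is at most $n$. It meets the span of the last $3n$ singular vectors in dimension at least $2n$. Choose $F$ inside this intersection. Then $\|h_+-h_-\|_1\ge c\sqrt N|h_+-h_-|$ in (5.4). Since $\|h\|_1\le\sqrt N|h|$ for every $h$, the bound (5.5) grows by at most $\sqrt N$. The ratio changes by at most a constant. $\diamondsuit$

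### 5.4 Arbitrary Seminorms

**Proof of the lower bound in Theorem 3.3** Again assume that $N$ is large. Take $n=\lfloor N/2\rfloor$, $k=\lfloor\sqrt{n/C_0}\rfloor$ and $\tau=\sqrt k$. Let $K=\mathcal P$, viewed as a subset of $R^N$, and let
$$\|(a,x)\|=\max_v|\langle x,e_v\rangle|.$$
The argument for (5.4) gives $D_\alpha(K)\ge\tau\ge cN^{1/4}$.

With probability at least $1-\alpha/2$ we have $|w^{(1)}|\le m/\sqrt k$. By Lemma 7(b), each number $\langle y^{(1)},e_v\rangle/m$ is then within $2/\sqrt k$ of $\lambda_v$. Let $\Lambda$ be the set of $v$ for which this number is at least $3/\sqrt k$. Then $|\Lambda|\le\sqrt k$. For $v\notin\Lambda$,
$$|\langle x,e_v\rangle|\le2\tau(\lambda_v+k^{-1/2})\le12.$$

Estimate $\langle x,e_v\rangle$ by $\langle y^{(2)},e_v\rangle$ for $v\in\Lambda$, and by zero otherwise. Since $\Lambda$ is independent of $w^{(2)}$, a union bound shows that all errors are at most $C\sqrt{\log(N/\alpha)}$, with total probability at least $1-\alpha$. A vector $\hat x$ that fits these estimates best in the maximum norm has at most twice this error. $\diamondsuit$

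## 6 Conclusion and Future Work

We compared stochastic identification in white Gaussian noise with set-membership identification under the best noise set of the same confidence. For convex model sets and the $\ell_2$ error, the largest price at fixed confidence is of order $\min\{\kappa^{1/2},N^{1/6}\}$. The connection sought in [1] thus holds, up to a constant, for every convex model set when the experiment is well conditioned. It can fail by a power of $N$ for colored inputs, and no refinement of the noise set repairs it.

Two questions remain. For arbitrary seminorms, Theorem 3.3 only places the exponent of the largest price between $1/4$ and $1/3$. Also, the noise set of Theorem 3.1 is obtained by duality, and we give no efficient way to compute it. An explicit construction for model sets defined by linear matrix inequalities would be useful in practice.

## Appendix A: Proofs of Lemmas 1, 2 and 3

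Let $\hat h$ be an estimator whose error exceeds $r$ with probability at most $\alpha$, for every $h\in K$.

### A.1 Proof of Lemma 1

This is Le Cam's two-point argument. If $\|x\|>r$, the balls of radius $r$ around $b(x)\pm x$ are disjoint. Then $\hat h$ gives a test between these two systems with both error probabilities at most $\alpha$. The least possible maximum error probability is $\Phi(-|Ax|)$, so $|Ax|\ge z$. Apply this to $tx$ and let $t$ decrease to $r/\|x\|$. $\diamondsuit$

### A.2 Proof of Lemma 2

We use the majority argument of [13]. Fix $h_0\in K$ and an integer $k\ge1$. Put $t=1/(\sigma\sqrt k)$ and $H_t=h_0+t(H-h_0)\in K$. Consider $k$ observations $y_l=AH_t+w_l$ with independent standard noises. We may realize $G$ as $k^{-1/2}\sum_lw_l$. The mean of the $y_l$ is then $(1-t)Ah_0+tY$, so $Y$ is sufficient for $H$.

Draw $H'$ from the conditional law of $H$ given $Y$, using fresh randomness. By sufficiency, $(H',y_1,\dots,y_k)$ has the same law as $(H,y_1,\dots,y_k)$.

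By Hoeffding's inequality, more than half of the estimates $\hat h(y_l)$ are within $r$ of $H_t$, except with probability at most $e^{-k/8}$. The same holds for $H'_t$. Two strict majorities share an estimate, so
$$\Pr\big(\|H-H'\|>2\sigma r\sqrt k\big)\le2e^{-k/8}.$$
The law of $(H,H')$ does not depend on $k$. Hence
$$E\|H-H'\|^2\le4\sigma^2r^2\Big(1+2\sum_{k\ge1}e^{-k/8}\Big)\le68\sigma^2r^2.$$
Jensen's inequality gives the first claim. For the second, let $\Delta=H-E[H\mid Y]$ and note that $H-E[H\mid\mathcal F]=\Delta-E[\Delta\mid\mathcal F]$. $\diamondsuit$

### A.3 Proof of Lemma 3

The proof combines the greedy selection familiar from the theory of widths with Assouad's hypercube. Put $\rho_1=108T\sqrt g\,r$. Choose $x_1,x_2,\dots\in K_s$ successively so that
$$\|x_j\|>\rho_1,\qquad|Ax_j|\le g,\qquad|P_{j-1}Ax_j|\le\sqrt g,$$
where $P_{j-1}$ projects on the span of $Ax_1,\dots,Ax_{j-1}$.

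If the selection stops before $g$ vectors are found, let $P$ be the last projection. The lemma follows on dividing $x$ by the maximum in its statement.

Suppose instead that $g$ vectors are found. Let $Q$ have columns $Ax_j/(2g)$. The vectors $(I-P_{j-1})Ax_j/(2g)$ are orthogonal and have length at most $1/2$. The remaining matrix has Frobenius norm at most $1/2$. So $Q$ has operator norm at most one.

For independent signs $\epsilon_j$, let
$$H=\bar b+\frac1{2g}\sum_j\epsilon_jx_j\in K,\qquad\bar b=\frac1g\sum_jb(x_j).$$
Take independent standard normal vectors $G\in R^g$ and $G'\in R^N$, and put $\eta=\epsilon+G$. Then
$$A\bar b+Q\eta+(I-QQ^T)^{1/2}G'$$
equals $AH$ plus standard normal noise independent of $H$. Lemma 2, with $\mathcal F$ generated by $(\eta,G')$, gives
$$\operatorname{rms}\Big\|\sum_j\delta_jx_j\Big\|\le36gr,\qquad\delta_j=\epsilon_j-\tanh\eta_j.$$

The $\delta_j$ are independent and symmetric. Also $|\delta_j|\ge1$ when $\eta_j$ and $\epsilon_j$ have opposite signs, so $E\delta_j^2\ge\Phi(-1)>1/9$. Now (3.2) gives $g\rho_1^2/9<T^2(36gr)^2$, which contradicts the choice of $\rho_1$. $\diamondsuit$

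## Appendix B: Proof of Lemma 4

The argument is a duality of the kind used by Strassen [19] and, for convex sets of large Gaussian measure, in [4]. Assume that (ii) fails.

*Finitely many points.* Take $x_1,\dots,x_m\in K_s$ with $\|x_i\|>\rho$. For $\phi_1,\dots,\phi_m\in R^N$ define
$$\ell_i(w)=1+\langle\phi_i,w-Ax_i\rangle+z|\phi_i|,\qquad f_\phi=\max\{0,\ell_1,\dots,\ell_m\}.$$
For standard normal $Z$,
$$Ef_\phi(Z)=\max_p\sum_iE[p_i(Z)\ell_i(Z)],$$
where the $p_i$ are nonnegative measurable functions with $\sum_ip_i\le1$. These form a weakly compact convex subset of $L^2(\gamma)^m$. The objective is affine and weakly continuous in $p$, and convex and continuous in $\phi$. By Sion's minimax theorem [18], the infimum over $\phi$ and the maximum over $p$ may be exchanged. This gives
$$\inf_\phi Ef_\phi(Z)=\max\Big\{\sum_iEp_i(Z):\ |E[p_i(Z)(Z-Ax_i)]|\le zEp_i(Z)\ \text{ for all }i\Big\}.\tag{B.1}$$

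Given a feasible $p$, let $X=x_i$ with conditional probability $p_i(Z)$, and let $X=0$ with the remaining probability. Multiply $(X,Z)$ by an independent random sign. The resulting symmetric pair satisfies $|E[Z\mid X]-AX|\le z$. At $X=0$ this follows from symmetry, and elsewhere from the constraints in (B.1). Also $E\|X\|\ge\rho\sum_iEp_i(Z)$.

Since (ii) fails, the value of (B.1) is less than $1/4$. Choose $\phi$ with $Ef_\phi(Z)\le1/4$. The open convex set $O=\{f_\phi<1\}$ has measure at least $3/4$. It misses each ball $Ax_i+zB$, because $\ell_i\ge1$ there. The set
$$(O\cap(-O))+zB$$
is therefore open, convex and symmetric, and contains no $Ax_i$. By (F1) its measure is at least $\Phi(z)=1-\alpha$.

*Passage to the limit.* Let $\Gamma=\{Ax:x\in K_s,\ \|x\|>\rho\}$. If $\Gamma$ is empty, take $W=R^N$. Otherwise choose a dense sequence in $\Gamma$, and let $W_m$ be the set just constructed for its first $m$ points.

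By the Blaschke selection theorem and a diagonal argument, the closures of a subsequence converge on bounded sets to a closed, convex, symmetric set $\bar W$. A point outside $\bar W$ is eventually outside $W_m$. Fatou's lemma therefore gives $\gamma(\bar W)\ge1-\alpha$.

The interior $W$ of $\bar W$ has the same measure. By convexity, each point of $W$ belongs to $W_m$ for all large $m$ in the subsequence. So $W$ contains no point of the dense sequence. Being open, it misses $\Gamma$. This is (i). $\diamondsuit$

## Appendix C: Proof of Lemma 7

Take an $n\times L$ matrix with independent $N(0,1/n)$ entries, and normalize its columns to obtain $\Psi$. The $e_v$ are then independent and uniform on the sphere. We show that, for large $C_0$, each property fails with probability at most $0.1$.

**(a)** Use (F4) with $t=1/8$ and a union bound over at most $L^k$ supports. Except with probability at most $2L^ke^{-n/128}$, every set of at most $k$ original columns has singular values in $[3/4,5/4]$. After normalization,
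$$\tfrac12|\mu|\le|\Psi\mu|\le2|\mu|$$
for every $\mu$ with at most $k$ nonzero entries.

For general $\mu$ we use the block decomposition of [3]. Sort the entries by decreasing magnitude and split them into blocks $\mu^{(1)},\mu^{(2)},\dots$ of size $k$. Then
$$R:=\sum_{j\ge2}|\mu^{(j)}|\le\|\mu\|_1/\sqrt k.$$
Hence $|\Psi\mu|\le2|\mu|+2R$. Also $|\mu|\le2|\Psi\mu^{(1)}|+R\le2|\Psi\mu|+5R$.

**(b)** The spherical cap bound gives $\Pr(|\langle e_v,e_{v'}\rangle|>k^{-1/2})\le2e^{-n/(2k)}$. So (b) fails with probability at most $L^2e^{-n/(2k)}$.

**(c)** Let $\Omega=\{w:\sqrt n/2\le|w|\le2\sqrt n\}$. For large $C_0$, $\gamma(\Omega)\ge0.95$. For $w\in\Omega$ put
$$p(w)=\Pr\big(\tau\le|\langle w,e_1\rangle|\le2\tau\big).$$
This depends only on $|w|$.

The variable $\sqrt n\langle w,e_1\rangle/|w|$ has density $c_n(1-t^2/n)^{(n-3)/2}$, where $c_n\to(2\pi)^{-1/2}$. For large $C_0$ this density is at least $e^{-16\tau^2}/4$ on $[-4\tau,4\tau]$. The event defining $p(w)$ corresponds to two intervals in that range, each of length at least $\tau/2$. Thus $p(w)\ge e^{-16\tau^2}/4$.

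On $\Omega$ define
$$f_v(w)=\frac{\mathbf 1\{\tau\le|\langle w,e_v\rangle|\le2\tau\}}{p(w)},\qquad f=\frac1L\sum_vf_v,$$
and set these functions to zero elsewhere. For fixed $w\in\Omega$, the $f_v(w)$ are independent, with mean one and variance at most $1/p(w)$. So $E|f(w)-1|\le2e^{-7}$. By Markov's inequality, with probability at least $0.9$,
$$\int_{R^n}|f-1|\,d\gamma\le0.1.\tag{C.1}$$

Assume (C.1), and suppose that a set $W$ with $\gamma(W)\ge3/4$ contains no pair as in (c). The reflection $R_vw=w-2\langle w,e_v\rangle e_v$ preserves both $\gamma$ and $f_v$. Where $f_v(w)>0$, the points $w$ and $R_vw$ cannot both lie in $W$. Hence
$$\int_Wf_v\,d\gamma\le\frac12\int f_v\,d\gamma.$$
Averaging over $v$ and using (C.1) gives $0.65\le\int_Wf\,d\gamma\le0.55$, a contradiction. $\diamondsuit$
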